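\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\gH}{\gamma_{\hat H}}
\newcommand{\gHc}[1]{\gamma_{\hat H,#1}}

\title{\textbf{Limits of direct and pre-rotated bootstrap inference in factor-augmented regressions with weak factors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We ask how far bootstrap inference on the conventional, data-dependent rotation of a factor coefficient extends when $r$ separated signal eigenvalues diverge at rates $N^{\alpha_k}$.
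We consider regressions without observed predictors, with $N\asymp T$ and a strong first factor, for which the theory of Jiang and Yamagata requires $\alpha_r\ge2/3$.
For serially independent Gaussian errors, resampled from a sufficiently accurate covariance estimate, we show that their direct bootstrap has correct limiting coverage when $\alpha_r>3/8$, or when $\alpha_r>1/3$ if $r=2$.
Neither exponent can be lowered.
In a two-factor example with $\alpha_2<1/3$, the coverage of the direct interval tends to zero, whereas the pre-rotated percentile interval that it was designed to replace has correct coverage.
The randomness added by pre-rotation there is exactly what a new efficiency bound requires.
This bound holds in the Gaussian model even if the factors are observed.
It rules out locally uniform $\sqrt T$-estimation when $\alpha_r<1/2$ and the weakest factor has a nonzero coefficient.
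Given the same covariance estimate, a closed-form estimator attains the bound for every $\alpha_r>0$.
If the error covariance is merely consistently estimable, no method is $\sqrt T$-consistent in general below $2/3$.
\end{abstract}

\noindent\textbf{Keywords.} Factor-augmented regression, Weak factors, Bootstrap, Rotation, Efficiency bound

\section{Introduction}

Consider the forecasting equation $y_{t+1}=\gamma^{*\prime}f_t^*+\epsilon_{t+1}$, $t=1,\dots,T$, in which the $r$ latent factors $f_t^*$ also drive a panel $x_{t,i}=b_i^{*\prime}f_t^*+e_{t,i}$, $i=1,\dots,N$.
Least squares on the principal component (PC) factors gives an estimator $\hat\gamma$.
Since Stock and Watson (2002) and Bai and Ng (2006), it has usually been read as an estimator of $\gH=\hat H^{-1}\gamma^*$, where $\hat H$ is a rotation matrix that depends on both the data and the signal.
We call $\gH$ the conventional target.

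\subsection{Weak factors and the conventional target}

Let the $k$-th signal eigenvalue $\lambda_k$ be of order $N^{\alpha_k}$, with $1\ge\alpha_1\ge\dots\ge\alpha_r>0$.
Gon\c calves and Perron (2014, 2020) justify a residual bootstrap for strong factors.
Bai and Ng (2023) and Jiang, Uematsu and Yamagata (2023, 2025) develop the asymptotic theory for weaker factors, and Jiang and Yamagata (2026), hereafter JY, supply the corresponding bootstrap theory.
For the conventional target, JY assume
\begin{equation}\label{eq:JY}
\alpha_r>1/2,\qquad N^{1-\alpha_r}/\sqrt T\to0,\qquad \sqrt TN^{\alpha_1/2-3\alpha_r/2}\to c_1<\infty .
\end{equation}
When $N\asymp T$ and $\alpha_1=1$, this means $\alpha_r\ge2/3$.

Choi and Yuan (2024) observe that $\hat H$ is unduly sensitive to noise.
They, and Fan, Yan and Zheng (2024), obtain inference on much weaker factors and loadings by using other rotations.
Zhu (2019) gives lower bounds for other functionals of factor models without strong factors.
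These results leave open whether \eqref{eq:JY} reflects the proofs, the bootstrap, or the target itself.

\subsection{Direct and pre-rotated bootstrap inference}

Gon\c calves and Perron multiply the bootstrap estimator by the bootstrap rotation matrix before centering it.
JY instead center it directly at the bootstrap target.
They note that the two procedures are first-order equivalent under their conditions, and prefer the second because pre-rotation adds randomness.

Our first contribution is the limiting coverage of both procedures when $N\asymp T$ and $\alpha_r>1/3$, for Gaussian errors and an accurate estimate of their covariance.
Both bootstrap distributions are displaced by an explicit amount, and pre-rotation exactly doubles the displacement.
The displacement is negligible for $\alpha_r>3/8$, and for $\alpha_r>1/3$ if $r=2$.
The exponent $3/8$ is sharp for $r\ge3$, and the worst case involves a factor of intermediate strength $1/2$.

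Our second contribution is an example in which the ranking is reversed.
It has one strong factor, one factor with $\alpha_2<1/3$ and a small or zero coefficient, and heteroskedastic errors.
The direct interval then has limiting coverage zero, while the pre-rotated percentile interval has nominal coverage.
This result does not need Gaussian errors or a particular resampling scheme.

\subsection{Lower bounds and their attainment}

Our third contribution explains these findings through an efficiency bound for $\gH$ in the Gaussian model, with its exact constant.
The bound holds even for a statistician who knows the factors and the error covariance.
In the Gaussian version of the example, it equals the length of the pre-rotated interval.
We construct an estimator that attains the bound for arbitrarily slowly diverging signal eigenvalues, and show that the accuracy it asks of the covariance estimate cannot be relaxed in order.
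Table~\ref{tab} summarizes the thresholds.
To our knowledge, neither the coverage formulas nor the bound has been derived before.

\begin{table}[ht]
\centering\small
\caption{Inference on $\gHc1$ with Gaussian errors, $N\asymp T$ and $\alpha_1=1$}\label{tab}
\begin{tabular}{lll}
\hline\hline
Range & Conclusion & Result\\\hline
$\alpha_r<2/3$ & no $\sqrt T$-estimator if the error covariance is known only up to $o(1)$ & Proposition~\ref{prop}\\
$\alpha_r<1/2$ & no $\sqrt T$-estimator even if factors and error covariance are known & Theorem~\ref{thm:lb}\\
$\alpha_r>3/8$ & both bootstraps cover correctly; sharp for $r\ge3$ & Corollary~\ref{cor}\\
$\alpha_2>1/3$ & for $r=2$, both cover correctly; sharp for the direct bootstrap & Corollary~\ref{cor}\\
$\alpha_r>0$ & a closed-form interval attains the efficiency bound & Theorem~\ref{thm:ub}\\
\hline\hline
\end{tabular}

\smallskip
{\footnotesize Notes: The first two rows are worst-case statements, with a nonzero coefficient on the weakest factor. The last three use Assumption~\ref{a:cov}.}
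\end{table}

Sections~\ref{s:model} and \ref{s:boot} describe the model and the two procedures.
Section~\ref{s:cov} derives their coverage, Section~\ref{s:lb} gives the lower bounds, and Section~\ref{s:con} concludes.
All proofs are in the Appendix.

\medskip\noindent\textbf{Notation.}
The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\iota_j$ is the $j$-th unit vector.
The standard normal distribution function and density are $\Phi$ and $\varphi$.
Stochastic order symbols may stand for vectors or matrices, so their position in a product matters.
Limits are taken as $T\to\infty$ with $r$ fixed and known, and all parameters may vary with $T$.
The letter $C$ denotes a generic constant.

\section{Factor-augmented regression}\label{s:model}

We use the normalized form of the model in JY, without observed predictors:
\begin{equation}\label{eq:model}
X=F^0B^{0\prime}+E,\qquad y=F^0\gamma^0+\epsilon,\qquad T^{-1}F^{0\prime}F^0=I_r,\qquad B^{0\prime}B^0=\Lambda=\diag(\lambda_1,\dots,\lambda_r).
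\end{equation}
Here $X$ is $T\times N$, and $F^0$ and $B^0$ are nonrandom.
Write $F^0=\sqrt TU$ and $B^0=VS$, where $S=\Lambda^{1/2}=\diag(s_1,\dots,s_r)$ and $U$, $V$ have orthonormal columns $u_k$, $v_k$.

Let $\hat\lambda_1\ge\dots\ge\hat\lambda_T$ be the eigenvalues of $T^{-1}XX'$.
The PC estimators are $\hat F=\sqrt T\hat U$ and $\hat B=T^{-1}X'\hat F=\hat V\hat S$, where $\hat U$ holds the $r$ leading eigenvectors and $\hat S^2=\hat\Lambda=\diag(\hat\lambda_1,\dots,\hat\lambda_r)$.
We choose signs so that $\hat u_k'u_k>0$.
This is harmless, because a change of sign reflects the target and our intervals together.
Put $\hat\gamma=T^{-1}\hat F'y$ and $\hat\sigma^2=T^{-1}\|y-\hat F\hat\gamma\|^2$.

With $Q=U'\hat U$, the conventional target is
\begin{equation}\label{eq:target}
\gH=\tilde H^{-1}\gamma^0,\qquad \tilde H=\Lambda Q\hat\Lambda^{-1}.
\end{equation}
The formula $\gH=\hat\Lambda(T^{-1}F'\hat F)^{-1}(B'B)^{-1}\gamma$ gives the same vector for every representation $(F,B,\gamma)$ of the model, normalized or not.
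Setting $\zeta=\hat U'\epsilon$, we have the exact identities
\begin{equation}\label{eq:A}
\hat\gamma=Q'\gamma^0+T^{-1/2}\zeta,\qquad \gH=A(\hat\gamma-T^{-1/2}\zeta),\qquad A:=\hat\Lambda(Q'\Lambda Q)^{-1}.
\end{equation}

\section{Two bootstrap procedures}\label{s:boot}

Bootstrap quantities carry a dagger.
Fix $z>0$, so that the nominal level is $2\Phi(z)-1$.
\begin{enumerate}
\item Draw errors $(E^\dag,\epsilon^\dag)$, and set $X^\dag=\hat F\hat B'+E^\dag$ and $y^\dag=\hat F\hat\gamma+\epsilon^\dag$.
\item Compute $\hat\gamma^\dag$ and $\tilde H^\dag$ as in Section~\ref{s:model}, treating $(\hat F,\hat B,\hat\gamma)$ as the population. Form the \emph{direct} statistic $D^\dag=\hat\gamma^\dag-\tilde H^{\dag-1}\hat\gamma$ and the \emph{pre-rotated} statistic $\tilde H^\dag D^\dag=\tilde H^\dag\hat\gamma^\dag-\hat\gamma$.
\item Let $q_\pm$ be the conditional $\Phi(\pm z)$-quantiles of the $j$-th coordinate of either statistic, and report $[\hat\gamma_j-q_+,\hat\gamma_j-q_-]$. Call the two intervals $I_j^{\rm dir}$ and $I_j^{\rm pre}$.
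\end{enumerate}
These are the two statistics compared in Remark 1 of JY.
Our coverage results for $I_j^{\rm dir}$ also hold for its studentized version, based on $(\hat\sigma/\hat\sigma^\dag)D^\dag$, whenever Assumption~\ref{a:gauss} and Gaussian resampling are in force.
Our results for $I_j^{\rm pre}$ concern the percentile interval just defined.

\section{Coverage of the bootstrap intervals}\label{s:cov}

\subsection{Assumptions}

\begin{ass}[Signal]\label{a:sig}
For a constant $M>1$: $N\le MT$, $\lambda_1\le MN$, $\|\gamma^0\|\le M$, and $\lambda_{k+1}\le(1-1/M)\lambda_k$ for $k<r$. Moreover, $\lambda_r\to\infty$.
\end{ass}

\begin{ass}[Gaussian errors]\label{a:gauss}
The rows of $E$ are independent $N(0,\Sigma)$ vectors, and $\epsilon\sim N(0,\sigma^2I_T)$ is independent of $E$. The eigenvalues of $\Sigma$, and $\sigma^2$, lie in $[1/M,M]$.
\end{ass}

\begin{ass}[Covariance estimate]\label{a:cov}
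A symmetric estimator $\hat\Sigma$ satisfies $\|\hat\Sigma-\Sigma\|=o_p(\sqrt{\lambda_r/T})$.
\end{ass}

By \emph{Gaussian resampling} we mean drawing $(E^\dag,\epsilon^\dag)$ as in Assumption~\ref{a:gauss} with $(\hat\Sigma,\hat\sigma^2)$ in place of $(\Sigma,\sigma^2)$, in the manner of Gon\c calves and Perron (2020).

\begin{rem}\label{r:diag}
Assumption~\ref{a:cov} does not require $\Sigma$ to be known.
Suppose Assumptions~\ref{a:sig}--\ref{a:gauss} hold, $\Sigma$ is diagonal, and $\nu=\max_i\|V'\iota_i\|$.
The diagonal matrix of PC residual variances then satisfies Assumption~\ref{a:cov} if $T\nu^2+\log N=o(\lambda_r)$; see Lemma~\ref{l:diag}.
For $N\asymp T$ and $\nu^2=O(N^{-1}\log N)$, this covers every $\alpha_r>0$.
\end{rem}

Let $\Gamma=V'\Sigma V$ and $\eta=\Lambda^{-1}\gamma^0$.
Let $a_j$ be the vector of medians of the entries of $A'\iota_j$.
Lemma~\ref{l:conc} shows that, under Assumptions~\ref{a:sig}--\ref{a:gauss},
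\begin{equation}\label{eq:aj}
A'\iota_j=a_j+o_p(1),\qquad a_j=\iota_j+s_jS^{-3}\Gamma\iota_j+o(1+s_j/s_r^3).
\end{equation}
Our results are expressed through
\begin{equation}\label{eq:omega}
\omega_j^2:=\sigma^2\|a_j\|^2+\lambda_j\Gamma_{jj}\sum_{k=1}^r\Big(\frac{\gamma_k^0}{\lambda_k}\Big)^2,\qquad
\kappa_j:=\sqrt T\,s_j\,\iota_j'\Gamma\Lambda^{-2}\Gamma S^{-1}\gamma^0 .
\end{equation}

\subsection{Limiting coverage and the exponent 3/8}

\begin{thm}[Coverage of the two intervals]\label{thm:cov}
Suppose Assumptions~\ref{a:sig}--\ref{a:cov} hold, resampling is Gaussian, and $T/\lambda_r^3\to0$. Then, for each $j$, with $\bar\kappa_j=\kappa_j/\omega_j$,
\begin{align*}
\Pro(\gHc j\in I_j^{\rm dir})&=\Phi(\bar\kappa_j+z)-\Phi(\bar\kappa_j-z)+o(1),\\
\Pro(\gHc j\in I_j^{\rm pre})&=\Phi(2\bar\kappa_j+z)-\Phi(2\bar\kappa_j-z)+o(1),
\end{align*}
and both intervals have length $(2z+o_p(1))\omega_j/\sqrt T$.
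\end{thm}

Each interval therefore has correct limiting coverage exactly when $\bar\kappa_j\to0$.
Otherwise the direct interval does at least as well as the pre-rotated one.
This agrees with the smaller bias that JY report for their procedure in simulations.

\begin{cor}[Sharp exponents]\label{cor}
Suppose Assumptions~\ref{a:sig}--\ref{a:cov} hold, resampling is Gaussian, $N\asymp T$, and $\lambda_k\asymp N^{\alpha_k}$.
\begin{enumerate}
\item[(i)] If $\alpha_r>3/8$, or if $r=2$ and $\alpha_2>1/3$, both intervals have correct limiting coverage for every $j$.
\item[(ii)] For each $r\ge3$ and $\alpha_r\in(1/3,3/8]$, there are models with $\alpha_1=1$ and known diagonal $\Sigma$ in which both intervals for $\gHc1$ undercover in the limit. Their coverage tends to zero if $\alpha_r<3/8$.
\item[(iii)] For $r=2$ and each $\alpha_2\in(0,1/3]$, there are such models in which $I_1^{\rm dir}$ undercovers in the limit. Its coverage tends to zero if $\alpha_2<1/3$.
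\end{enumerate}
\end{cor}

The failure in (ii) involves three factors.
PC estimation leaks a small part of the coefficient of an intermediate factor into $\hat\gamma_r$.
The bootstrap takes this leakage to be a true coefficient.
The $(1,r)$ entry of $\tilde H^{\dag-1}$ then transfers it to the first coordinate.

\subsection{An example in which pre-rotation is preferable}

The next result replaces Gaussianity by high-level conditions.

\begin{ass}\label{a:ex}
(i) $r=2$, $\lambda_1\asymp T$, $\lambda_2=o(T)$ and $\sqrt T\gamma_2^0=O(1)$.
(ii) For fixed $g\ne0$ and positive definite $\Psi$,
\[
\|E\|=O_p(\sqrt T),\quad U'EV=O_p(1),\quad T^{-1}v_1'E'Ev_2\to_pg,\quad \hat U'\epsilon\to_dN(0,\Psi).
\]
(iii) The bootstrap analogue of (ii) holds in probability, with the same $g$ and $\Psi$.
\end{ass}

The first three conditions in (ii) correspond to Assumptions 3(iv), 4(iv) and 4(v) of JY.
The last follows from their central limit theorem for $U'\epsilon$ if $\epsilon$ is independent of $E$ and $\|{\rm Var}(\epsilon)\|=o(\lambda_2)$.
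Under Assumptions~\ref{a:sig}--\ref{a:cov} with Gaussian resampling, (ii) and (iii) hold with $\Psi=\sigma^2I_2$ if $\sigma$ is fixed and $\Gamma_{12}\to g$.
Cross-sectional heteroskedasticity alone can produce $g\neq0$.

\begin{thm}[Reversal of the ranking]\label{thm:ex}
Suppose Assumptions~\ref{a:sig} and \ref{a:ex} hold. Put $h=g\lambda_1^{1/2}\lambda_2^{-3/2}$ and $\psi(x)=\Psi_{11}+2x\Psi_{12}+x^2\Psi_{22}$. Then
\begin{align*}
\Pro(\gHc1\in I_1^{\rm dir})&=2\Phi\big(z\sqrt{\psi(0)/\psi(h)}\big)-1+o(1),\\
\Pro(\gHc1\in I_1^{\rm pre})&=2\Phi\big(z\sqrt{\psi(-h)/\psi(h)}\big)-1+o(1),
\end{align*}
and $I_1^{\rm pre}$ has length $(2z+o_p(1))\sqrt{\psi(-h)/T}$.
In particular, if $\lambda_2^3=o(T)$, the coverage of $I_1^{\rm dir}$ tends to zero and that of $I_1^{\rm pre}$ tends to $2\Phi(z)-1$.
\end{thm}

For $\Psi=\sigma^2I_2$, the pre-rotated interval has correct limiting coverage at every $h$.
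A nominal 95\% direct interval has limiting coverage of about 83\% at $h=1$ and 62\% at $h=2$.

\begin{rem}
The bias of $\hat\gamma_1$ is $-h\gamma_2^0$ to first order.
Both bootstraps estimate it by $-h\hat\gamma_2$, which introduces the error $h\zeta_2/\sqrt T$.
The direct statistic ignores this error, whereas pre-rotation adds a term of the same size.
The need to allow for noise in a bias estimate is familiar from Calonico, Cattaneo and Titiunik (2014) and Cavaliere et al.\ (2024).
Here the allowance comes from the step that the direct procedure removes.
The example lies outside \eqref{eq:JY}, so it does not contradict the theorems of JY.
\end{rem}

\section{Lower bounds and efficient inference}\label{s:lb}

\subsection{An efficiency bound with observed factors}

Fix $j$ and a sequence of parameters satisfying Assumptions~\ref{a:sig}--\ref{a:gauss}.
For $\vartheta\in\mathbb R$, let $\Pro_\vartheta$ be the law of the data when $F^0$, $\Sigma$ and $\sigma$ are unchanged, and the loadings and coefficients are
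\begin{equation}\label{eq:alt}
B_\vartheta=B^0-\frac{\vartheta}{\omega_j\sqrt T}\,\Sigma B^0\iota_j\eta',\qquad
\gamma_\vartheta=\gamma^0+\frac{\vartheta}{\omega_j\sqrt T}\,\sigma^2a_j .
\end{equation}
Both perturbations have norm $O(|\vartheta|/\sqrt T)$.
Let $\gH(\vartheta)=\hat\Lambda Q^{-1}(B_\vartheta'B_\vartheta)^{-1}\gamma_\vartheta$ be the conventional target under $\Pro_\vartheta$.

\begin{thm}[Efficiency bound]\label{thm:lb}
Suppose Assumptions~\ref{a:sig}--\ref{a:gauss} hold.
Let $I$ be any interval that depends on the data and possibly on $(F^0,B^0,\gamma^0,\Sigma,\sigma)$, but not on $\vartheta$.
If its length under $\Pro_0$ is at most $(2x+o_p(1))\omega_j/\sqrt T$ for some $x>0$, then for every $L>0$,
\[
\limsup_{T\to\infty}\inf_{|\vartheta|\le L}\Pro_\vartheta\big(\gHc j(\vartheta)\in I\big)\le2\Phi(x)-1+\frac1{2L}.
\]
\end{thm}

This is a local minimax bound of H\'ajek--Le Cam type (van der Vaart, 1998, Chapter 8), adapted to a target that depends on the data.
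It applies to estimators by centering $I$ at them.

If $\gamma_r^0$ is bounded away from zero and $\lambda_k\asymp N^{\alpha_k}$, then
\[
\omega_1\asymp1+N^{\alpha_1/2-\alpha_r}.
\]
Locally uniform $\sqrt T$-estimation of $\gHc1$ is thus impossible for $\alpha_r<\alpha_1/2$, even with i.i.d.\ errors and observed factors.
At $\alpha_r=\alpha_1/2$, the bound strictly exceeds the usual variance $\sigma^2$.
With a strong first factor, no bias correction can therefore extend the normal approximations in Theorems 3 and 5 of JY, locally uniformly, to $\alpha_r\le1/2$.
The bootstrap goes further, by Corollary~\ref{cor}, because it reproduces the second term of $\omega_j^2$.

In the Gaussian version of Theorem~\ref{thm:ex}, \eqref{eq:aj} gives $\omega_1^2\sim\sigma^2(1+h^2)=\psi(-h)$.
The pre-rotated interval then has the smallest length that Theorem~\ref{thm:lb} allows at its level.

\begin{rem}
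The obstruction is specific to $\hat H$.
For the other data-dependent target of JY, $\gamma_{\hat H_q}=Q'\gamma^0$, the error $\sqrt T(\hat\gamma-\gamma_{\hat H_q})=\zeta$ is exactly $N(0,\sigma^2I_r)$.
For their fixed target, Lemma~\ref{l:pert} gives $\sqrt T(\hat\gamma_1-\gamma_1^0)=\zeta_1+o_p(1)$ whenever $\lambda_1\asymp T$, however slowly $\lambda_r$ diverges.
\end{rem}

\subsection{An estimator that attains the bound}

Define
\begin{equation}\label{eq:est}
\begin{gathered}
m_k=\frac1T\sum_{l\le T,\ l\ne k}\frac1{\hat\lambda_k-\hat\lambda_l},\qquad \cM=\diag(m_1,\dots,m_r),\qquad \tilde B=\hat B-\hat\Sigma\hat B\cM,\\
\tilde A=\hat\Lambda\big(\tilde B'\tilde B-T^{-1}\tr(\hat\Sigma)I_r\big)^{-1},\qquad \tilde\gamma=\tilde A\hat\gamma,\\
\tilde\omega_j^2=\hat\sigma^2\|\tilde A'\iota_j\|^2+(\hat B'\hat\Sigma\hat B)_{jj}\|\hat\Lambda^{-1}\tilde\gamma\|^2 .
\end{gathered}
\end{equation}
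The adjustment of $\hat B$ is a Stein divergence correction.
It is related to the Onsager terms for spiked matrices in Montanari and Venkataramanan (2021), and to the spectral formulas of Benaych-Georges and Nadakuditi (2012).

\begin{thm}[Attainment]\label{thm:ub}
Under Assumptions~\ref{a:sig}--\ref{a:cov}, for each $j$,
\[
\sqrt T(\tilde\gamma_j-\gHc j)/\omega_j\to_dN(0,1),\qquad \tilde\omega_j/\omega_j\to_p1 .
\]
The interval $\tilde\gamma_j\pm z\tilde\omega_j/\sqrt T$ has limiting coverage $2\Phi(z)-1$, also uniformly under $\Pro_\vartheta$ for $|\vartheta|\le L$.
\end{thm}

The constant in Theorem~\ref{thm:lb} is therefore exact, and observing the factors would not improve it.

\subsection{The role of the covariance estimate}

\begin{prop}\label{prop}
Let $r\ge2$, let $N$ and $\lambda_1,\dots,\lambda_r$ satisfy Assumption~\ref{a:sig}, and let $\rho\in(0,1]$ be a sequence such that $\rho s_1/s_r^3$ is of larger order than $T^{-1/2}(1+s_1/\lambda_r)$.
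There are two models with i.i.d.\ $N(0,I_r)$ factors, independent of errors that satisfy Assumption~\ref{a:gauss}, with the following properties.
Their signal eigenvalues are $\lambda_k(1+o_p(1))$.
The absolute row sums of $\Sigma-I_N$ are $O(\rho)$.
They induce the same law of $(X,y)$.
Every estimator $\check\gamma_1$ satisfies
\[
\Pro\big(|\check\gamma_1-\gHc1|\ge\rho s_1/(3s_r^3)\big)\ge1/2-o(1)
\]
under at least one of them.
\end{prop}

If the last quantity in \eqref{eq:JY} diverges, we may let $\rho\to0$ slowly.
Then $\hat\Sigma=I_N$ is consistent in both models, yet no estimator is $\sqrt T$-consistent in both.
Thus boundedness of that quantity cannot be dropped when, as in JY, only consistency of the covariance estimate is assumed.
Similarly, when $\lambda_r^2=O(\lambda_1)$, any $\rho$ of larger order than $\sqrt{\lambda_r/T}$ destroys the rate in Theorem~\ref{thm:ub}.

\section{Conclusion}\label{s:con}

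With a strong first factor and $N\asymp T$, the exponent $2/3$ is the price of assuming only a consistent covariance estimate, and the exponent $1/2$ belongs to the conventional target itself.
Given Gaussian errors and an accurate covariance estimate, the direct bootstrap passes both thresholds and stops at $3/8$, or at $1/3$ with two factors.
Neither bootstrap dominates the other.

Our validity and attainment results assume Gaussian errors, $N=O(T)$ and no observed predictors.
The lower bounds carry over to any larger class of models.
We have not derived the coverage of the double bootstrap of JY, although Theorem~\ref{thm:lb} bounds the length that it needs.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt
Bai, J. and Ng, S. (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. \emph{Econometrica} 74.

Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. \emph{Journal of Econometrics} 235.

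Bellec, P. C. (2023). Out-of-sample error estimation for M-estimators with convex penalty. \emph{Information and Inference} 12.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Annals of Statistics} 49.

Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{Journal of Multivariate Analysis} 111.

Calonico, S., Cattaneo, M. D. and Titiunik, R. (2014). Robust nonparametric confidence intervals for regression-discontinuity designs. \emph{Econometrica} 82.

Cavaliere, G., Gon\c calves, S., Nielsen, M. \O. and Zanelli, E. (2024). Bootstrap inference in the presence of bias. \emph{Journal of the American Statistical Association} 119.

Choi, J. and Yuan, M. (2024). High dimensional factor analysis with weak factors. arXiv:2402.05789.

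Fan, J., Yan, Y. and Zheng, Y. (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.

Gon\c calves, S. and Perron, B. (2014). Bootstrapping factor-augmented regression models. \emph{Journal of Econometrics} 182.

Gon\c calves, S. and Perron, B. (2020). Bootstrapping factor models with cross sectional dependence. \emph{Journal of Econometrics} 218.

Jiang, P., Uematsu, Y. and Yamagata, T. (2023). Revisiting asymptotic theory for principal component estimators of approximate factor models. arXiv:2311.00625.

Jiang, P., Uematsu, Y. and Yamagata, T. (2025). Bias correction in factor-augmented regression models with weak factors. arXiv:2509.02066.

Jiang, P. and Yamagata, T. (2026). Bootstrap inference in factor-augmented regressions with weak factors. arXiv:2510.00947, version of October 2026.

Montanari, A. and Venkataramanan, R. (2021). Estimation of low-rank matrices via approximate message passing. \emph{Annals of Statistics} 49.

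Stock, J. H. and Watson, M. W. (2002). Forecasting using principal components from a large number of predictors. \emph{Journal of the American Statistical Association} 97.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
\endgroup

\appendix
\numberwithin{equation}{section}
\section{Proofs and auxiliary results}

Sections~\ref{p:boot} and \ref{p:lb} prove the main results.
They use the lemmas in Section~\ref{p:lem}, whose proofs do not depend on those results.

Write $\gamma=\gamma^0$, $\bar X=X/\sqrt T$, $\bar E=E/\sqrt T$ and $D=\hat\gamma-\gH$, and define
\[
Q_v=V'\hat V,\quad \Pi=SQ\hat S^{-1},\quad K=\Pi'\Pi,\quad \theta=\hat S^{-1}\gH,\quad Z=V'E'U,\quad \tau=T^{-1}\tr\Sigma .
\]
The identity $\bar X'\hat U=\hat V\hat S$, together with \eqref{eq:target} and \eqref{eq:A}, gives
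\begin{gather}
V\Pi=\hat V-\bar E'\hat U\hat S^{-1},\qquad \tilde H=S\Pi\hat S^{-1},\qquad A=\hat SK^{-1}\hat S^{-1},\label{id1}\\
\theta=\hat SQ^{-1}\eta=\Pi^{-1}S\eta,\qquad \hat S^{-1}\hat\gamma=K\theta+T^{-1/2}\hat S^{-1}\zeta.\label{id2}
\end{gather}
We repeatedly use $s_1=O(\sqrt T)$, $\|\eta\|=O(\lambda_r^{-1})$ and $\|S\eta\|=O(s_r^{-1})$.
By Lemma~\ref{l:pert} and \eqref{id2},
\begin{equation}\label{theta}
S^{-1}\theta=\eta+O_p(\|\eta\|/\lambda_r),\qquad \theta=S\eta+O_p(s_r^{-3}).
\end{equation}
For a symmetric $N\times N$ matrix $\Omega$, put
\[
\hat K(\Omega)=(\hat V-\Omega\hat V\cM)'(\hat V-\Omega\hat V\cM)-T^{-1}\tr(\Omega)\hat\Lambda^{-1},
\]
so that $\tilde A=\hat S\hat K(\hat\Sigma)^{-1}\hat S^{-1}$.

Under Assumption~\ref{a:gauss}, $\zeta\sim N(0,\sigma^2I_r)$ is independent of $E$, and $s_j\iota_j'Z\eta\sim N(0,\lambda_j\Gamma_{jj}\|\eta\|^2)$.
Since $\|(I-\hat U\hat U')U\|=O_p(s_r^{-1})$, we also have $\hat\sigma^2=\sigma^2+O_p(T^{-1/2}+\lambda_r^{-1})$.

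Our expansions hold along every parameter sequence that satisfies their assumptions.
With probability tending to one, the bootstrap population satisfies these assumptions with a larger $M$.
By the usual subsequence argument, the expansions therefore also hold conditionally on the sample, in probability.

\subsection{Proofs for the bootstrap}\label{p:boot}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Let $\varepsilon=s_r/\sqrt T$.
The condition $T/\lambda_r^3\to0$ gives $T^{-1/2}+\lambda_r^{-1}=o(\varepsilon)$, $s_r^{-3}=o(T^{-1/2})$ and $s_1/s_r^3\to0$.
By \eqref{eq:aj}, $\omega_j^2\sim\sigma^2+\lambda_j\Gamma_{jj}\|\eta\|^2$, so $\omega_j\asymp1+s_j\|\eta\|$.

\emph{Step 1: the estimation error.}
Define
\[
\mu=\Gamma S^{-1}\eta+\Lambda^{-1}(\Gamma+\tau I)S^{-1}\gamma,\qquad\text{so that}\quad s_j\mu_j=O(\omega_j/s_r).
\]
By \eqref{id2}, $\hat S^{-1}D=T^{-1/2}\hat S^{-1}\zeta-(I-K)\theta$.
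Write $I-K$ as the sum of \eqref{K1} and \eqref{K2}, and use \eqref{theta}.
The remainders from \eqref{K2} are $O_p(\|\eta\|s_r^{-3})+\Lambda^{-1}O_p(s_r^{-3})$, so
\begin{equation}\label{D}
\hat S^{-1}D=-\mu+T^{-1/2}\big\{S^{-1}(\zeta+o_p(1))-Z\eta+o_p(\|\eta\|)\big\}.
\end{equation}
Since $\hat s_j/s_j=1+O_p(\lambda_r^{-1})$, this implies
\begin{gather}
\sqrt T(D_j+s_j\mu_j)=\zeta_j-s_j\iota_j'Z\eta+o_p(\omega_j),\label{Dj}\\
\hat S^{-1}D=-\Lambda^{-1}\Gamma S^{-1}\gamma+O_p\big((\|\eta\|+T^{-1/2})/s_r\big).\label{Dcrude}
\end{gather}

\emph{Step 2: the effect of pre-rotation.}
By \eqref{id1}, $(\tilde HD)_j-D_j=s_j\iota_j'(\Pi-\hat SS^{-1})\hat S^{-1}D$.
With $G$ as in Lemma~\ref{l:stein}, we have $\Pi=Q_v-V'\Sigma\hat V\cM-V'G\hat S^{-1}$.
Lemmas~\ref{l:pert} and \ref{l:stein} and \eqref{Gam} give
\[
\iota_j'(\Pi-\hat SS^{-1})=-\iota_j'\Gamma\Lambda^{-1}+O_p\big((s_js_r)^{-1}+\lambda_r^{-2}\big).
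\]
Multiply by $s_j$ and by \eqref{Dcrude}.
The leading product is $\kappa_j/\sqrt T$.
As $\hat S^{-1}D=o_p(T^{-1/2})$, the other products are $O_p(s_j(\|\eta\|+T^{-1/2})/s_r^3)+o_p(T^{-1/2})$.
Hence
\begin{equation}\label{pre}
\sqrt T\{(\tilde HD)_j-D_j\}=\kappa_j+o_p(\omega_j).
\end{equation}

\emph{Step 3: the bootstrap parameters.}
The bootstrap versions of $(S,\Gamma,\tau,\gamma)$ are $(\hat S,\hat V'\hat\Sigma\hat V,T^{-1}\tr\hat\Sigma,\hat\gamma)$.
By Lemma~\ref{l:pert}, \eqref{Gam} and Assumption~\ref{a:cov}, $\hat SS^{-1}=I+o_p(\varepsilon)$, and the other three have errors $o_p(\varepsilon)$.
Therefore $\kappa_j^\dag-\kappa_j=o_p(\sqrt T\varepsilon s_j/s_r^5)=o_p(1)$.
By \eqref{theta} and \eqref{Dcrude},
\begin{equation}\label{etadag}
\eta^\dag=\hat S^{-1}(\theta+\hat S^{-1}D)=\eta-S^{-3}\Gamma S^{-1}\gamma+O_p\big((\|\eta\|+T^{-1/2})/\lambda_r\big).
\end{equation}
Thus $s_j\|\eta^\dag-\eta\|=o_p(\omega_j)$ and $\omega_j^\dag/\omega_j\to_p1$.
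Moreover,
\begin{align*}
\hat s_j\mu_j^\dag&=s_j\iota_j'\Gamma S^{-1}\eta^\dag+s_j^{-1}\iota_j'(\Gamma+\tau I)S^{-1}\gamma+o_p(\varepsilon\omega_j/s_r)\\
&=s_j\mu_j-T^{-1/2}\kappa_j+o_p(T^{-1/2}\omega_j),
\end{align*}
where the second line substitutes \eqref{etadag}.

\emph{Step 4: coverage.}
By \eqref{Dj}, $\sqrt T(D_j+s_j\mu_j)/\omega_j\to_dN(0,1)$.
Apply \eqref{Dj} and \eqref{pre} in the bootstrap world and use Step 3.
Conditionally on the sample,
\[
\sqrt T(D_j^\dag+s_j\mu_j)/\omega_j-\bar\kappa_j\qquad\text{and}\qquad\sqrt T\{(\tilde H^\dag D^\dag)_j+s_j\mu_j\}/\omega_j-2\bar\kappa_j
\]
both converge to $N(0,1)$ in probability.
This determines $q_\pm$ up to $o_p(\omega_j/\sqrt T)$.
Coverage is the event $q_-\le D_j\le q_+$, and the claims follow.
Finally, $D_j^\dag=O_{p^\dag}(\omega_j/s_r)$ and $\hat\sigma/\hat\sigma^\dag=1+o_{p^\dag}(\varepsilon)$, so studentization changes $D_j^\dag$ by $o_{p^\dag}(\omega_j/\sqrt T)$.
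\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
Lemma~\ref{l:pert} applies, and $(s_1s_2)^{-1}=o(T^{-1/2})$.
Since $\hat u_2=(USV'\hat v_2+\bar E\hat v_2)/\hat s_2$ and $\|SV'\hat v_2\|\le\hat s_2+\|\bar E\|$, we have
\[
v_1'\bar E'\hat u_2=O_p(T^{-1/2})+v_1'\bar E'\bar E\hat v_2/\hat s_2=(g+o_p(1))/s_2 .
\]
By \eqref{id1}, $\Pi_{12}=(Q_v)_{12}-v_1'\bar E'\hat u_2/\hat s_2=-(g+o_p(1))/\lambda_2$.
Hence
\[
\tilde H=\begin{pmatrix}1+o_p(T^{-1/2})&-h(1+o_p(1))\\O_p(T^{-1})&1+o_p(1)\end{pmatrix}.
\]
As $h=o(\sqrt T)$ and $\gamma_2=O(T^{-1/2})$, inversion gives
\[
\gHc1=\gamma_1+h\gamma_2+o_p\big((1+|h|)T^{-1/2}\big),\qquad \gHc2=\gamma_2+o_p(T^{-1/2}).
\]
Lemma~\ref{l:pert} also gives $\sqrt T(\hat\gamma-\gamma)=\zeta+o_p(1)$.
Therefore, up to errors $o_p(1+|h|)$,
\begin{equation}\label{ex}
\sqrt TD_1\approx\zeta_1-h\sqrt T\gamma_2,\qquad \sqrt T(\tilde HD)_1\approx\zeta_1-h\zeta_2-h\sqrt T\gamma_2 .
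\end{equation}
Because $\sqrt T\hat\gamma_2=O_p(1)$, the same expansions hold in the bootstrap world with $\hat\gamma_2$ in place of $\gamma_2$.
Put $c=h\sqrt T\hat\gamma_2$.
Then
\[
\sqrt TD_1+c\approx\zeta_1+h\zeta_2,\qquad \sqrt TD_1^\dag+c\approx\zeta_1^\dag,\qquad \sqrt T(\tilde H^\dag D^\dag)_1+c\approx\zeta_1^\dag-h\zeta_2^\dag .
\]
It follows that $\sqrt Tq_\pm+c$ equals $\pm z\sqrt{\psi(0)}$ for the direct statistic and $\pm z\sqrt{\psi(-h)}$ for the pre-rotated one, up to $o_p(1+|h|)$.
Since $\psi(\pm h)\asymp1+h^2$, the formulas follow.
The statistic $\sqrt TD_1^\dag$ is $O_{p^\dag}(1+|h|)$, so a studentizing factor that tends to one has no effect.
If $\lambda_2^3=o(T)$, then $|h|\to\infty$ and $\psi(-h)/\psi(h)\to1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) We have $|\kappa_j|\le C\sqrt Ts_j\lambda_r^{-2}\|S\eta\|$ and $\|S\eta\|^2=\gamma'\eta\le M\|\eta\|$.
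Hence $s_j\|S\eta\|\le Cs_j^{1/2}\omega_j$, and $|\bar\kappa_j|\le CT^{3/4}\lambda_r^{-2}$.
This tends to zero if $\alpha_r>3/8$.
If $r=2$, then $\|S\eta\|\le M/s_1+s_2\|\eta\|$, so $|\bar\kappa_j|\le C\sqrt Ts_2^{-3}$.
This tends to zero if $\alpha_2>1/3$.

(ii) Let $N=T$ be a multiple of $2^r$ and $\sigma=1$.
Let the rows of the $N\times r$ matrix $(w_{ik})$ run equally often through $\{-1,1\}^r$, and set $V=(w_{ik})/\sqrt N$.
Take $\Sigma$ diagonal with $\Sigma_{ii}=1+(w_{i1}+w_{i,r-1})w_{ir}/4$.
Then $\Gamma$ has unit diagonal, $\Gamma_{1r}=\Gamma_{r-1,r}=1/4$, and all other entries above the diagonal vanish.
Set $\lambda_k=N/k$ for $k\le r-2$, $\lambda_{r-1}=N^{1/2}$, $\lambda_r=N^{\alpha_r}$ and $\gamma=\iota_{r-1}$.
Then $\omega_1^2\to2$ and $\kappa_1=T^{3/4-2\alpha_r}/16$.
Apply Theorem~\ref{thm:cov}.

(iii) Use the same $V$ with $r=2$, and take $\Sigma_{ii}=1+w_{i1}w_{i2}/2$, $\lambda_1=N$, $\lambda_2=N^{\alpha_2}$ and $\gamma=\iota_1$.
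Theorem~\ref{thm:ex} applies with $\Psi=I_2$ and $h=N^{(1-3\alpha_2)/2}/2$.
\end{proof}

\subsection{Proofs for the lower bounds and their attainment}\label{p:lb}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
The family \eqref{eq:alt} is a Gaussian shift:
\[
\frac{d\Pro_\vartheta}{d\Pro_0}=\exp(\vartheta\mathcal Z-\vartheta^2/2),\qquad \mathcal Z=\frac{a_j'U'\epsilon-\eta'U'EB^0\iota_j}{\omega_j}\sim N(0,1)\ \text{ under }\Pro_0 .
\]
In particular, $\Pro_\vartheta$ is contiguous to $\Pro_0$.

We next compare the targets at the same data.
Let $\dot B=B_\vartheta-B^0$ and $\dot\gamma=\gamma_\vartheta-\gamma$.
Then
\[
\gH(\vartheta)-\gH(0)=J\big(\dot\gamma-B^{0\prime}\dot B\eta-\dot B'B_\vartheta\eta\big),\qquad J=\hat\Lambda Q^{-1}(B_\vartheta'B_\vartheta)^{-1}.
\]
We have $B_\vartheta'B_\vartheta=S\{I+O(T^{-1/2}s_r^{-1})\}S$ and $\hat\Lambda Q^{-1}=\hat S\Pi^{-1}S$.
Thus $J=\hat S\Pi^{-1}\{I+O(T^{-1/2}s_r^{-1})\}S^{-1}$.
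Since $\hat S\Pi^{-1}S^{-1}=AQ'$, under $\Pro_0$ this gives
\[
J=AQ'+o_p(1),\qquad JB^{0\prime}=\hat S(I+o_p(1))V' .
\]
By Lemma~\ref{l:conc}, $J'\iota_j=a_j+o_p(\|a_j\|)$.
Also $\dot B'B_\vartheta\eta=O(T^{-1/2}s_r^{-1})$.
Consequently,
\begin{equation}\label{shift}
\sqrt T\{\gHc j(\vartheta)-\gHc j(0)\}=\frac\vartheta{\omega_j}\big(\sigma^2\|a_j\|^2+\lambda_j\Gamma_{jj}\|\eta\|^2\big)+o_p(\omega_j)=\omega_j\{\vartheta+o_p(1)\}.
\end{equation}
By contiguity, \eqref{shift} and the bound on the length of $I$ also hold under $\Pro_\vartheta$.

Fix $x'>x$.
Let $I'$ be the interval of length $2x'$ with the same midpoint as $\sqrt T\{I-\gHc j(0)\}/\omega_j$.
It depends on the data and the base parameters only.
For each $\vartheta$, \eqref{shift} gives $\Pro_\vartheta(\gHc j(\vartheta)\in I)\le\Pro_\vartheta(\vartheta\in I')+o(1)$.
Furthermore,
\[
\frac1{2L}\int_{-L}^L\Pro_\vartheta(\vartheta\in I')\,d\vartheta=\frac1{2L}\int_{\mathbb R}\E_0\Big[\int_{I'\cap[-L,L]}\varphi(\xi-\vartheta)\,d\vartheta\ \Big|\ \mathcal Z=\xi\Big]d\xi .
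\]
The inner integral is at most $2\Phi(x')-1$ for $|\xi|\le L$, and at most $1-\Phi(|\xi|-L)$ otherwise.
The display is therefore at most $2\Phi(x')-1+1/(L\sqrt{2\pi})$.
Apply dominated convergence in $\vartheta$, and let $x'\downarrow x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Write $\hat K=\hat K(\hat\Sigma)$.
By Lemma~\ref{l:K}, $\hat K=I+o_p(1)$ and
\[
\tilde A-A=O_p(s_1T^{-1/2}\lambda_r^{-1})=o_p(1).
\]
By \eqref{K1} and \eqref{theta},
\[
\sqrt T(\hat K-K)\theta=Z\eta+o_p(\|\eta\|)+\hat S^{-1}o_p(1).
\]
By \eqref{id2}, $\tilde\gamma-\gH=\hat S\hat K^{-1}\{T^{-1/2}\hat S^{-1}\zeta-(\hat K-K)\theta\}$.
Hence
\begin{equation}\label{ub}
\sqrt T(\tilde\gamma-\gH)=\tilde A(\zeta+o_p(1))-\hat S\{Z\eta+o_p(\|\eta\|)\}.
\end{equation}
By Lemma~\ref{l:conc}, the $j$-th coordinate is $a_j'\zeta-s_j\iota_j'Z\eta+o_p(\omega_j)$.
Its leading part is exactly $N(0,\omega_j^2)$.

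Since $\hat\Lambda^{-1}\tilde A=\hat S^{-1}\hat K^{-1}\hat S^{-1}$, \eqref{ub} and \eqref{theta} give $\hat\Lambda^{-1}\tilde\gamma=\eta+o_p(\|\eta\|)+O_p(T^{-1/2}\lambda_r^{-1})$.
Thus $s_j\|\hat\Lambda^{-1}\tilde\gamma-\eta\|=o_p(\omega_j)$.
The other components of $\tilde\omega_j$ are ratio-consistent, so $\tilde\omega_j/\omega_j\to_p1$.

For any bounded sequence of $\vartheta$, the renormalized parameters under $\Pro_\vartheta$ satisfy Assumptions~\ref{a:sig}--\ref{a:gauss} with a larger $M$.
Assumption~\ref{a:cov} holds by contiguity.
This proves the last claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Take $V$ with orthonormal columns and entries $O(N^{-1/2})$, for example from the cosine basis.
Put $\Delta=\rho(\iota_1+\iota_r)(\iota_1+\iota_r)'$ and $W=(I-S^{-1}\Delta S^{-1})^{1/2}=I+o(1)$.
The loadings, coefficients, error covariance and regression variance of the two models are
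\[
(VS,\ \iota_r,\ \Sigma_0=I_N,\ 1)\qquad\text{and}\qquad(VSW,\ W^{-1}\iota_r,\ \Sigma_1=I_N+V\Delta V',\ 2-\|W^{-1}\iota_r\|^2).
\]
In both, the rows of $(X,y)$ are i.i.d.\ centered Gaussian with the same covariance matrix.
The entries of $\Sigma_1-I_N$ are $O(\rho/N)$.

Let $\Omega=T^{-1}F^{*\prime}F^*=I+o_p(1)$.
The signal eigenvalues are those of $S\Omega S$ and $SW\Omega WS$, and so are $\lambda_k(1+o_p(1))$.
Let $\tilde\gamma^{(i)}$ be \eqref{eq:est} computed with $\hat\Sigma=\Sigma_i$.
Theorem~\ref{thm:ub}, applied conditionally on $F^*$, shows that under model $i$,
\begin{equation}\label{close}
\tilde\gamma_1^{(i)}-\gHc1=O_p\big(T^{-1/2}(1+s_1/\lambda_r)\big)=o_p(\rho s_1/s_r^3).
\end{equation}

It remains to compare the two statistics, which we may do under the first model.
Let $p_l$ be a unit eigenvector of $S\Omega S$ for its $l$-th eigenvalue $\ell_l$.
Then $\|Sp_l\|=O_p(s_l)$ and
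\[
(\ell_l-\lambda_k)p_{l,k}=s_k\iota_k'(\Omega-I)Sp_l=o_p(s_ks_l).
\]
By eigenvalue separation, and with a suitable sign, both $p_l$ and $Sp_l/s_l$ tend to $\iota_l$.
The normalized model has loading directions $Vp_l$ and coefficients $p_l'S\Omega\iota_r/\sqrt{\ell_l}$.
Fix signs in both models by $\hat v_k'V\iota_k>0$.
Lemma~\ref{l:pert} then gives $V'\hat V\to_pI$ and $\hat S^{-1}\hat\gamma=(\iota_r+o_p(1))/s_r$.

By \eqref{K3}, $\hat K(\Sigma_0)-\hat K(\Sigma_1)=\Delta\Lambda^{-1}+\Lambda^{-1}\Delta+o_p(\rho/\lambda_r)$.
Therefore
\begin{align*}
\tilde\gamma_1^{(1)}-\tilde\gamma_1^{(0)}&=\hat s_1\iota_1'\hat K(\Sigma_1)^{-1}\{\hat K(\Sigma_0)-\hat K(\Sigma_1)\}\hat K(\Sigma_0)^{-1}\hat S^{-1}\hat\gamma\\
&=\frac{\rho s_1}{s_r^3}\Big(1+\frac{\lambda_r}{\lambda_1}+o_p(1)\Big).
\end{align*}
With probability tending to one, $\check\gamma_1$ is at distance at least $0.4\rho s_1/s_r^3$ from one of these two statistics.
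The data have the same law in both models, so \eqref{close} completes the proof.
\end{proof}

\subsection{Auxiliary lemmas}\label{p:lem}

\begin{lem}\label{l:pert}
Suppose Assumption~\ref{a:sig} holds.

(i) For fixed $c$ and large $T$, on the convex set $\mathcal E=\{\|\bar E\|\le c\}$, the maps $\bar E\mapsto\hat u_k$ and $\bar E\mapsto\hat v_k$ are $(C/s_k)$-Lipschitz, and $\hat s_k$ is $1$-Lipschitz.
In particular, $\|\hat u_k-u_k\|+\|\hat v_k-v_k\|\le C/s_k$ on $\mathcal E$.

(ii) If $\|E\|=O_p(\sqrt T)$ and $U'EV=O_p(1)$, then $\hat s_k-s_k=O_p(s_r^{-1})$, and the $(k,l)$ entries of $Q-I$ and $Q_v-I$ are $O_p(1/\{s_r\max(s_k,s_l)\})$.
Consequently $(\Pi-I)_{kl}=O_p(1/(s_rs_l))$, and $Q$, $\Pi$, $K$ and $\hat SS^{-1}$ all equal $I+O_p(\lambda_r^{-1})$.
\end{lem}

The conditions in (ii) hold under Assumption~\ref{a:gauss}.
In that case $\Pro(\|\bar E\|<c)\to1$ for a large enough $c$.

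\begin{proof}
(i) By Weyl's inequality, on $\mathcal E$ each $\hat s_k$ with $k\le r$ is at distance at least $s_k/C$ from zero and from all other singular values of $\bar X$.
Let $R_k$ be the Moore--Penrose inverse of $\hat\lambda_kI-\bar X\bar X'$.
Differentiating the eigenvector equation gives
\begin{equation}\label{deriv}
{\rm d}\hat u_k=R_k\big({\rm d}\bar E\,\hat B\iota_k+\bar X\,{\rm d}\bar E'\,\hat u_k\big).
\end{equation}
Here $\|R_k\|\le C/\lambda_k$, $\|R_k\bar X\|\le C/s_k$ and $\|\hat B\iota_k\|\le Cs_k$.
Integrate along segments in $\mathcal E$.
The argument for $\hat v_k$ is symmetric.

(ii) The singular vector equations give
\[
Q\hat S-SQ_v=U'\bar E\hat V,\qquad Q_v\hat S-SQ=V'\bar E'\hat U .
\]
By (i), both right-hand sides are $O_p(T^{-1/2}+s_r^{-1})=O_p(s_r^{-1})$.
Adding and subtracting shows that $(Q+Q_v)_{kl}(\hat s_l-s_k)$ and $(Q-Q_v)_{kl}(\hat s_l+s_k)$ are $O_p(s_r^{-1})$.
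For $k\ne l$, separation gives the stated bounds.
For $k=l$, we have $1-Q_{kk}=\|\hat u_k-u_k\|^2/2=O_p(\lambda_k^{-1})$, and likewise for $Q_v$.
The first product then bounds $\hat s_k-s_k$.
\end{proof}

The next proof uses the Gaussian Poincar\'e inequality and the second-order Stein inequality.
The latter states that, for a standard normal vector $\xi$ and a Lipschitz vector field $f$,
\begin{equation}\label{SOS}
\E\{\xi'f(\xi)-{\rm div}f(\xi)\}^2\le\E\|f(\xi)\|^2+\E\|\nabla f(\xi)\|_F^2 ;
\end{equation}
see Bellec and Zhang (2021).
The argument for $G'G$ follows the chi-square type bounds of Bellec (2023).

\begin{lem}\label{l:stein}
Under Assumptions~\ref{a:sig}--\ref{a:gauss}, the matrix $G=\bar E'\hat U-\Sigma\hat B\cM$ satisfies
\[
\sqrt T\,V'G=Z+o_p(1),\qquad G'G=\tau I+O_p(T^{-1/2}).
\]
If $\Sigma$ is diagonal, then also $\max_{i,k}|G_{ik}|=O_p(\sqrt{\log N/T})$.
\end{lem}

\begin{proof}
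The first two claims are invariant to orthogonal transformations of the cross-section, so let $\Sigma=\diag(\sigma_i^2)$.
The $i$-th column of $\bar E$ is $\sigma_i\xi_i/\sqrt T$, with independent $\xi_i\sim N(0,I_T)$.
Let $f_k$ be $\hat u_k$ evaluated at the Frobenius projection of $\bar E$ onto $\mathcal E$.
The $f_k$ are orthonormal, and $\|f_k-u_k\|\le C/s_r$.
As functions of $(\xi_1,\dots,\xi_N)$, they are $C/(s_r\sqrt T)$-Lipschitz.
Their Jacobians have $T$ rows, so $\|\nabla f_k\|_F^2\le C/\lambda_r$.

Put $\delta_i(f)=\xi_i'f-\sum_t\partial f_t/\partial\xi_{i,t}$.
By \eqref{deriv} and $R_k\hat u_k=0$,
\[
\sum_t\partial\hat u_{k,t}/\partial\bar E_{ti}=\tr(R_k)\hat B_{ik}=Tm_k\hat B_{ik}.
\]
Hence $G_{ik}=\sigma_iT^{-1/2}\delta_i(f_k)$ on $\{\|\bar E\|<c\}$.
On this event,
\[
(\sqrt TV'G-Z)_{jk}=\sum_i\sigma_iV_{ij}\,\delta_i(f_k-u_k).
\]
The right-hand side has second moment $O(\lambda_r^{-1})$, by \eqref{SOS} applied to the field with blocks $\sigma_iV_{ij}(f_k-u_k)$.
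This proves the first claim.

Let $\E_i$ integrate out $\xi_i$, and set $f_k^i=\E_if_k$.
Applying \eqref{SOS} and the Poincar\'e inequality in $\xi_i$, and summing over $i$, gives
\[
\sum_i\E\{\delta_i(f_k)-\xi_i'f_k^i\}^2\le2\E\|\nabla f_k\|_F^2\le C,\qquad\sum_i\E\|f_k-f_k^i\|^2\le C .
\]
Given the other columns, $\xi_i'f_k^i$ is centered normal with variance at most one.
The bound on $\max|G_{ik}|$ follows.
By the Cauchy--Schwarz inequality and orthonormality of the $f_k$,
\[
(G'G-\tau I)_{kl}=\frac1T\sum_i\sigma_i^2\chi_i+O_p\Big(\frac{\sqrt N}T\Big),\qquad \chi_i=(\xi_i'f_k^i)(\xi_i'f_l^i)-f_k^{i\prime}f_l^i .
\]
Here $\E_i\chi_i=0$ and $\E\chi_i^2\le C$.
For $i\ne n$, it follows that $\E\chi_i\chi_n=\E(\chi_i-\E_n\chi_i)(\chi_n-\E_i\chi_n)$.
The Poincar\'e inequality yields
\[
\sum_{i\ne n}|\E\chi_i\chi_n|\le\sum_i\sum_{n\ne i}\E(\chi_i-\E_n\chi_i)^2\le\sum_i\E\|\nabla_{-i}\chi_i\|^2 ,
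\]
where $\nabla_{-i}$ is the gradient in all columns except $\xi_i$.
We have
\[
\|\nabla_{-i}\chi_i\|\le CT^{-1/2}\{1+\|\xi_i\|(|\xi_i'f_k^i|+|\xi_i'f_l^i|)\},
\]
which has bounded second moment.
Thus $\sum_i\sigma_i^2\chi_i=O_p(\sqrt N)$, which proves the second claim.
\end{proof}

\begin{lem}\label{l:K}
Under Assumptions~\ref{a:sig}--\ref{a:gauss},
\begin{gather}
V'\Sigma\hat V,\ \hat V'\Sigma\hat V=\Gamma+O_p(\lambda_r^{-1}),\qquad \cM\Lambda=I+O_p(\lambda_r^{-1}),\label{Gam}\\
\hat K(\Sigma)-K=T^{-1/2}\big\{(Z+o_p(1))S^{-1}+S^{-1}O_p(1)\big\},\label{K1}\\
I-\hat K(\Sigma)=\{\Gamma+O_p(\lambda_r^{-1})\}\Lambda^{-1}+\Lambda^{-1}\{\Gamma+\tau I+O_p(\lambda_r^{-1})\}.\label{K2}
\end{gather}
Under Assumption~\ref{a:cov}, \eqref{K1} also holds with $\hat K(\hat\Sigma)$ in place of $\hat K(\Sigma)$.
\end{lem}

\begin{proof}
By \eqref{id1}, $V'\Sigma\hat V=\Gamma\Pi+V'\Sigma\bar E'\hat U\hat S^{-1}$, and $V'\Sigma\bar E'\hat U=O_p(T^{-1/2}+s_r^{-1})$.
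Together with $\|\hat V-V\|^2=O_p(\lambda_r^{-1})$, this gives the first part of \eqref{Gam}.
For the second part, $\hat\lambda_k/(\hat\lambda_k-\hat\lambda_l)$ equals $1+O_p(\lambda_r^{-1})$ uniformly over $l>r$, and is $O_p(1)$ for $l\le r$, $l\neq k$.

By \eqref{id1}, $\hat V-\Sigma\hat V\cM=V\Pi+G\hat S^{-1}$.
Therefore
\[
\hat K(\Sigma)-K=\Pi'V'G\hat S^{-1}+\hat S^{-1}G'V\Pi+\hat S^{-1}(G'G-\tau I)\hat S^{-1},
\]
and Lemma~\ref{l:stein} gives \eqref{K1}.
Expanding the definition of $\hat K$,
\begin{equation}\label{K3}
I-\hat K(\Omega)=\hat V'\Omega\hat V\cM+\cM\hat V'\Omega\hat V-\cM\hat V'\Omega^2\hat V\cM+T^{-1}\tr(\Omega)\hat\Lambda^{-1}.
\end{equation}
With \eqref{Gam}, this gives \eqref{K2}.
Under Assumption~\ref{a:cov}, it also gives
\[
\hat K(\hat\Sigma)-\hat K(\Sigma)=o_p(s_r/\sqrt T)\Lambda^{-1}+\Lambda^{-1}o_p(s_r/\sqrt T),
\]
which is absorbed in the remainders of \eqref{K1}.
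\end{proof}

\begin{lem}\label{l:conc}
Under Assumptions~\ref{a:sig}--\ref{a:gauss}, \eqref{eq:aj} holds and $\liminf\|a_j\|\ge1$.
\end{lem}

\begin{proof}
On $\mathcal E$, \eqref{id1} and Lemma~\ref{l:pert}(i) show that $\|K-I\|\le C/s_r$ and that $K$ is $(C/s_r)$-Lipschitz in $\bar E$.
The ratio $\hat s_j/\hat s_k$ is at most $Cs_1/s_r$ and is $(Cs_1/\lambda_r)$-Lipschitz.
Thus $A_{jk}=\hat s_j(K^{-1})_{jk}/\hat s_k$ is $(Cs_1/\lambda_r)$-Lipschitz.
Compose it with the projection onto $\mathcal E$.
By the Poincar\'e inequality, the result has variance $O(\lambda_1/(T\lambda_r^2))=o(1)$, and it equals $A_{jk}$ with probability tending to one.
Hence $A_{jk}$ is within $o_p(1)$ of its median.

Next, $K^{-1}-I=(I-K)+O_p(\lambda_r^{-2})$.
By \eqref{K1} and \eqref{K2},
\[
(K^{-1}-I)_{jk}=\Gamma_{jk}/\lambda_k+O_p(\lambda_j^{-1}+\lambda_r^{-2}+T^{-1/2}s_r^{-1}).
\]
Multiplying by $\hat s_j/\hat s_k$ gives the expansion in \eqref{eq:aj}.
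Finally, $A_{jj}=(K^{-1})_{jj}\to_p1$.
\end{proof}

\begin{lem}\label{l:diag}
Under Assumptions~\ref{a:sig}--\ref{a:gauss} with diagonal $\Sigma$, the residual variances $\hat\Sigma_{ii}=\|(I-\hat U\hat U')\bar X\iota_i\|^2$ satisfy $\max_i|\hat\Sigma_{ii}-\Sigma_{ii}|=O_p(\nu+\sqrt{\log N/T})$.
\end{lem}

\begin{proof}
All bounds below are uniform in $i$.
Write $\bar e_i=\bar E\iota_i$, so that $\bar X\iota_i=USV'\iota_i+\bar e_i$.
Lemma~\ref{l:pert}(i) gives $\|(I-\hat U\hat U')US\|=O_p(1)$, so the signal contributes $O_p(\nu)$ to the residual vector.
Chi-square tail bounds give $\|\bar e_i\|^2=\Sigma_{ii}+O_p(\sqrt{\log N/T})$.
Finally,
\[
\hat U'\bar e_i=\Sigma_{ii}\cM\hat B'\iota_i+G'\iota_i,\qquad \hat B'\iota_i=\hat S\Pi'V'\iota_i+\hat U'\bar e_i .
\]
Since $\|\cM\|=o_p(1)$ and $\|\cM\hat S\|=o_p(1)$, Lemma~\ref{l:stein} yields $\|\hat U'\bar e_i\|=O_p(\nu+\sqrt{\log N/T})$.
Combining the three bounds proves the claim.
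\end{proof}

\end{document}
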